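# Short Derivative-free Proofs of the Characterization and the Tight Lipschitz Bound of LipsAMs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Amplitude modifiers (AMs) are neural networks that change the magnitudes of a complex-valued signal and keep its phases. Matsumoto, Uchida, Yoshino, and Yatabe characterized the Lipschitz-continuous AMs, called LipsAMs, and showed that the worst-case Lipschitz constant of a LipsAM architecture over all dimensions equals its value in dimension two. Their proof of this reduction passes through Jacobian matrices, Lagrange multipliers, and a linear program. In this paper, we prove both theorems in full, directly from the definition of a Lipschitz constant. The characterization follows by restricting an AM to nonnegative inputs. The reduction follows by cutting two line segments into equal pieces, which yields one scalar inequality that can be summed over any number of coordinates. The same inequality gives an exact two-parameter formula for the worst-case constant.

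**Index Terms**—Amplitude modifier, Lipschitz constant, dimension reduction, S-procedure.

## I. Introduction

Guarantees for deep neural networks (DNNs) often rest on a bound on the Lipschitz constant. Robustness certificates [3] and convergence theorems for plug-and-play algorithms [4] are two examples. In audio processing, many DNNs are *amplitude modifiers (AMs)*, that is, mappings of the form

$$
\mathcal D_{\mathcal A}(\mathbf z)=\mathcal A(|\mathbf z|)\odot\operatorname{sign}(\mathbf z),\qquad \mathbf z\in\mathbb C^N, \tag{1}
$$

with $\mathcal A:\mathbb R_+^N\to\mathbb R_+^N$. Because the sign function jumps at the origin, a Lipschitz-continuous $\mathcal A$ can produce a discontinuous $\mathcal D_{\mathcal A}$.

The theory of AMs developed by Matsumoto *et al.* [1] has two central theorems. The first [1, Theorem 4] identifies the Lipschitz-continuous AMs. The second [1, Theorem 14] builds on the first and states that the worst-case Lipschitz constant of an architecture can be evaluated at $N=2$. The second has by far the longer proof, and we know of no proof of it other than that in [1].

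Other relevant work falls into two groups. The first concerns phase-preserving mappings. The sufficiency half of the characterization appeared in [2], and the underlying scalar computation is found earlier in Andersson, Carlsson, and Perfekt [5, Proposition 4.1]. The second group concerns quadratic inequalities. Deducing one such inequality from another through a nonnegative multiplier is the idea of Yakubovich's S-procedure, surveyed in [6]. Fazlyab *et al.* [7] bound the Lipschitz constants of DNNs by summing quadratic inequalities for the increments of activation functions. A related two-dimensional reduction, for scaled relative graphs of univariate nonlinearities, appears in [8].

In this paper, we reprove both theorems of [1] under their original hypotheses. No result from the literature is used in the proofs. Our contributions are the following.

- We prove the characterization by a single short cycle of implications (Theorem 3). It replaces the three proofs in [1, Appendices A, B, and F], and its necessity direction takes one inequality.
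- We prove the reduction to $N=2$ without derivatives, optimality conditions, or linear programming (Theorem 6). This is the principal simplification.
- We read off from that proof an exact formula for the worst-case constant (Proposition 8).

Sect. II fixes the notation. Sects. III and IV state the two theorems and compare the proofs with the earlier ones. Sect. V derives the formula, and Sect. VI concludes. The proofs of the two theorems are in the appendices.

## II. Notation and Lipschitz Constants

We write $\mathbb R_+=[0,\infty)$, $[N]=\{1,\dots,N\}$, and $(t)_+=\max(t,0)$. Vectors are set in bold, and $\|\cdot\|$ is the Euclidean norm. The product $\odot$, the modulus $|\cdot|$, and $\operatorname{sign}$ act entry by entry, with $\operatorname{sign}(z)=z/|z|$ for $z\ne0$ and $\operatorname{sign}(0)=0$.

A mapping $F$ is *$K$-Lipschitz* if $\|F(\mathbf x)-F(\mathbf y)\|\le K\|\mathbf x-\mathbf y\|$ throughout its domain. The least such $K\ge 0$ is $\operatorname{Lip}(F)$.

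## III. LipsAM: Definition and Characterization

This section treats the first theorem. The idea is to work with the restriction of an AM to nonnegative inputs.

### A. An AM Does Not Determine Its Amplitude-modifying Part

Eq. (1) ignores the value $(\mathcal A(\mathbf x))_n$ whenever $x_n=0$.

**Example 1** (Ignored value). Let $N=1$, $\mathcal A(0)=1$, and $\mathcal A(x)=x$ for $x>0$. Then $\mathcal A$ is discontinuous, but $\mathcal D_{\mathcal A}$ is the identity.

For an AM $\mathcal D=\mathcal D_{\mathcal A}$, let $\mathcal A_0:\mathbb R_+^N\to\mathbb R_+^N$ be the restriction of $\mathcal D$ to $\mathbb R_+^N$. By Eq. (1),

$$
(\mathcal A_0(\mathbf x))_n=\begin{cases}(\mathcal A(\mathbf x))_n & (x_n>0),\\ 0 & (x_n=0),\end{cases}
\qquad\text{and hence}\qquad \mathcal D=\mathcal D_{\mathcal A_0}. \tag{2}
$$

### B. Characterization by Restriction

**Definition 2** (LipsAM [1, Definition 3]). We call $\mathcal D:\mathbb C^N\to\mathbb C^N$ a *LipsAM* if it can be written as $\mathcal D_{\mathcal A}$ for some $\mathcal A:\mathbb R_+^N\to\mathbb R_+^N$ that has, for some constants $L_1,L_2\ge0$, the following properties:

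1. $\mathcal A$ is $L_1$-Lipschitz.
2. $(\mathcal A(\mathbf x))_n\le L_2x_n$ for every $\mathbf x\in\mathbb R_+^N$ and $n\in[N]$.

**Theorem 3** (Characterization; [1, Theorem 4] with constants). *For an AM $\mathcal D$ and $K\ge0$, the following are equivalent.*

- *(a) $\mathcal D$ is $K$-Lipschitz.*
- *(b) Its restriction $\mathcal A_0$ is $K$-Lipschitz.*
- *(c) $\mathcal D$ is a LipsAM with $L_1=L_2=K$.*

*In particular, an AM is Lipschitz continuous if and only if it is a LipsAM.*

*Proof.* The proof is in Appendix A. ∎

**Remark 4.** In [1], $\mathcal A$ is called *zero-preserving* if $x_n=0$ implies $(\mathcal A(\mathbf x))_n=0$. By Eq. (2), this means exactly that $\mathcal A=\mathcal A_0$. The equivalence of (a) and (b) therefore also gives the zero-preserving characterization [1, Theorem 5] and the identity $\operatorname{Lip}(\mathcal D_{\mathcal A})=\operatorname{Lip}(\mathcal A)$ [1, Proposition 12]. Example 1 shows that these two statements should be read with the representative $\mathcal A=\mathcal A_0$.

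**Remark 5.** The computation for (c) ⇒ (a) is a rearrangement, without polar coordinates, of the one in [1], [2], [5]. Setting one coordinate to zero, as we do for (b) ⇒ (c), is also done in [1, Appendix B]. The saving comes from applying this step to $\mathcal A_0$, which preserves zeros automatically. The proof of necessity by contradiction in [1, Appendix A] is then not needed.

## IV. Evaluation of Lipschitz Constants in Dimension Two

This section treats the second theorem.

### A. General Representation of Architectures

As in [1], an architecture is described by a function $\psi:\mathbb R\times\mathbb R_+\to\mathbb R_+$. Given a learnable mapping $\mathcal L:\mathbb R_+^N\to\mathbb R^N$, put

$$
\mathcal A_{(\mathcal L,\psi)}(\mathbf x)=\bigl(\psi((\mathcal L(\mathbf x))_n,\,x_n)\bigr)_{n=1}^N ,
$$

and let $\mathcal D_{(\mathcal L,\psi)}$ be the corresponding AM. For $L\ge0$, the worst-case constant in dimension $N$ is

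$$
B^{(N)}_{(L,\psi)}=\sup\bigl\{\operatorname{Lip}(\mathcal A_{(\mathcal L,\psi)})\ :\ \mathcal L:\mathbb R_+^N\to\mathbb R^N\text{ is $L$-Lipschitz}\bigr\}.
$$

If $\psi$ is Lipschitz continuous, squaring its Lipschitz inequality and summing over the coordinates gives

$$
B^{(N)}_{(L,\psi)}\le\operatorname{Lip}(\psi)\sqrt{L^2+1}<\infty. \tag{3}
$$

### B. Reduction to Two Coordinates

**Theorem 6** (Tight bound; [1, Theorem 14]). *Suppose that $\psi:\mathbb R\times\mathbb R_+\to\mathbb R_+$ is Lipschitz continuous, $\psi(\cdot,0)=0$, and $L\ge0$. Then*

$$
\sup_{N\ge1}B^{(N)}_{(L,\psi)}=B^{(2)}_{(L,\psi)}. \tag{4}
$$

*Moreover, for every $N$ and every $L$-Lipschitz $\mathcal L:\mathbb R_+^N\to\mathbb R^N$,*

$$
\operatorname{Lip}(\mathcal D_{(\mathcal L,\psi)})\le B^{(2)}_{(L,\psi)}. \tag{5}
$$

*Proof.* The proof is in Appendix B. ∎

The idea is as follows. A pair of inputs in dimension $N$ determines $N$ line segments in the domain of $\psi$, one for each coordinate. The bound in dimension two is an inequality for pairs of segments. Subdividing the two segments lets us give them arbitrary relative weights. The weighted inequalities yield a single inequality valid for every segment, and we sum it over the coordinates.

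For comparison, the proof in [1, Appendix G] has four stages:

1. It expresses Lipschitz constants through Jacobians, relying on Rademacher's theorem.
2. It converts a supremum over matrices into one over pairs of vectors.
3. It analyzes a maximizer on a product of spheres, using two Lagrange multipliers.
4. It builds a linear program from the stationarity equations and constructs a sparse maximizer from a basic feasible solution.

We retain only the rank-one construction of the second stage, in the form of an affine mapping through two prescribed points.

**Remark 7.** Finite differences also remove a technical issue. The chain rule needs $\psi$ to be differentiable at the points $((\mathcal L(\mathbf x))_n,x_n)$. This can fail for every $\mathbf x$, as it does for $\psi(u,v)=(\min(u,v))_+$ and $\mathcal L=\mathrm{Id}$. A Jacobian proof therefore needs a further argument, such as the generalized derivatives left implicit in [1]. Appendix B needs none, and it uses the Lipschitz continuity of $\psi$ only through the finiteness in Eq. (3).

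## V. An Exact Formula as an Application of the Proof

This section is not needed for Theorems 3 and 6. Call $(\lambda,\mu)\in\mathbb R_+^2$ *admissible* if

$$
(\psi(u',v')-\psi(u,v))^2\le\lambda(u'-u)^2+\mu(v'-v)^2 \tag{6}
$$

for all $(u,v),(u',v')\in\mathbb R\times\mathbb R_+$. The generally loose bound in Eq. (3) comes from the choice $\lambda=\mu=\operatorname{Lip}(\psi)^2$. Allowing the two weights to differ makes it exact.

**Proposition 8.** *Let $\psi$ be as in Theorem 6, let $L>0$, and put $B=B^{(2)}_{(L,\psi)}$. Then*

$$
B^2=\min\{\lambda L^2+\mu\ :\ (\lambda,\mu)\text{ is admissible}\}.
$$

*Proof.* Summing Eq. (6) over the coordinates gives $B^2\le\lambda L^2+\mu$ for every admissible pair. Conversely, Eq. (12) in Appendix B is Eq. (6) with some $\lambda\ge0$ and $\mu=B^2-\lambda L^2$. Taking $u'=u$ and $v'\ne v$ shows that $\mu\ge0$. ∎

The two closed-form constants of [1] follow quickly.

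**Example 9** (LipsAM-E). Let $\psi(u,v)=(\min(u,v))_+$. This function is $1$-Lipschitz, so $(1,1)$ is admissible. Since $\psi=u$ on $\{0<u<v\}$ and $\psi=v$ on $\{0<v<u\}$, every admissible pair has $\lambda,\mu\ge1$. Hence $B=\sqrt{L^2+1}$.

**Example 10** (ReM-LipsAM-E). Let $\psi(u,v)=(v-(u)_+)_+$. Its increments are at most $|u'-u|+|v'-v|$ in modulus, so $(1+1/L,\,1+L)$ is admissible and $B\le L+1$. On $\{0<u<v\}$ we have $\psi=v-u$. Two distinct points there with $u'-u=-L(v'-v)$ force $\lambda L^2+\mu\ge(L+1)^2$. Hence $B=L+1$.

## VI. Conclusion

We gave short, self-contained proofs of the characterization of LipsAMs and of the reduction of their worst-case Lipschitz constant to dimension two. The second proof also shows that, for $L>0$, the tight constant is always certified by one scalar inequality for $\psi$. Such a certificate bounds the constant from above, whereas numerical maximization approaches it from below. Computing certificates for the masking-based architectures of [1] is a natural next step.

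## Appendix A: Proof of Theorem 3

(a) ⇒ (b). A restriction of a $K$-Lipschitz mapping is $K$-Lipschitz.

(b) ⇒ (c). Let $\tilde{\mathbf x}$ be $\mathbf x$ with its $n$th entry set to zero. By Eq. (2), $\mathcal D=\mathcal D_{\mathcal A_0}$ and $(\mathcal A_0(\tilde{\mathbf x}))_n=0$, so

$$
(\mathcal A_0(\mathbf x))_n\le\|\mathcal A_0(\mathbf x)-\mathcal A_0(\tilde{\mathbf x})\|\le Kx_n .
$$

(c) ⇒ (a). Let $\mathcal A$ be as in Definition 2, and let $\mathbf z,\mathbf w\in\mathbb C^N$. By property 2, $\mathcal A(|\mathbf z|)=\mathbf p\odot|\mathbf z|$ and $\mathcal A(|\mathbf w|)=\mathbf q\odot|\mathbf w|$ for some $\mathbf p,\mathbf q\in[0,K]^N$. Thus $\mathcal D(\mathbf z)=\mathbf p\odot\mathbf z$ and $\mathcal D(\mathbf w)=\mathbf q\odot\mathbf w$, and we must show that

$$
K^2\|\mathbf z-\mathbf w\|^2-\|\mathbf p\odot\mathbf z-\mathbf q\odot\mathbf w\|^2\ge0. \tag{7}
$$

When the squares are expanded, the phases occur only in the terms $-2(K^2-p_nq_n)\operatorname{Re}(z_n\overline{w_n})$. Since $p_nq_n\le K^2$, replacing $(\mathbf z,\mathbf w)$ by $(|\mathbf z|,|\mathbf w|)$ cannot increase the left side. After this replacement, Eq. (7) holds by property 1.

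The last assertion of the theorem follows because $L_1$ and $L_2$ may both be raised to $\max(L_1,L_2)$. ∎

## Appendix B: Proof of Theorem 6

Put $B=B^{(2)}_{(L,\psi)}$, which is finite by Eq. (3). Let $c$ be a directed line segment in $\mathbb R\times\mathbb R_+$, possibly of length zero. Write $\Delta u$, $\Delta v$, and $\Delta\psi$ for the increments of the two coordinates and of $\psi$ between its endpoints, and define

$$
e(c)=(\Delta u)^2-L^2(\Delta v)^2,\qquad f(c)=(\Delta\psi)^2-B^2(\Delta v)^2 .
$$

Given $\mathcal L:\mathbb R_+^N\to\mathbb R^N$ and $\mathbf x,\mathbf y\in\mathbb R_+^N$, let $c_n$ run from $((\mathcal L(\mathbf x))_n,x_n)$ to $((\mathcal L(\mathbf y))_n,y_n)$. Then

$$
\begin{aligned}
\sum_{n} e(c_n)&=\|\mathcal L(\mathbf y)-\mathcal L(\mathbf x)\|^2-L^2\|\mathbf y-\mathbf x\|^2,\\
\sum_{n} f(c_n)&=\|\mathcal A_{(\mathcal L,\psi)}(\mathbf y)-\mathcal A_{(\mathcal L,\psi)}(\mathbf x)\|^2-B^2\|\mathbf y-\mathbf x\|^2.
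\end{aligned} \tag{8}
$$

We show that $\sum_ne(c_n)\le0$ implies $\sum_nf(c_n)\le0$.

*Step 1: Two segments.* For any segments $c$ and $d$,

$$
e(c)+e(d)\le0\quad\Longrightarrow\quad f(c)+f(d)\le0. \tag{9}
$$

To see this, let the two segments run from $(u_n,x_n)$ to $(u'_n,y_n)$, $n=1,2$. The hypothesis says that $\|\mathbf u'-\mathbf u\|\le L\|\mathbf y-\mathbf x\|$. If $\mathbf x=\mathbf y$, all increments vanish. Otherwise, the affine mapping

$$
\boldsymbol\xi\longmapsto\mathbf u+\frac{\langle\boldsymbol\xi-\mathbf x,\ \mathbf y-\mathbf x\rangle}{\|\mathbf y-\mathbf x\|^2}\,(\mathbf u'-\mathbf u)
$$

is $L$-Lipschitz on $\mathbb R_+^2$ and sends $\mathbf x$ to $\mathbf u$ and $\mathbf y$ to $\mathbf u'$. Eq. (9) now follows from Eq. (8) and the definition of $B$. Taking $d=c$ gives

$$
e(c)\le0\quad\Longrightarrow\quad f(c)\le0. \tag{10}
$$

*Step 2: Subdivision.* Cut a segment $c$ into $k$ equal pieces. Each piece has coordinate increments $\Delta u/k$ and $\Delta v/k$. The increments of $\psi$ over the pieces add up to $\Delta\psi$, so one of them has modulus at least $|\Delta\psi|/k$. That piece, denoted by $c^{(k)}$, satisfies

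$$
e(c^{(k)})=e(c)/k^2,\qquad f(c^{(k)})\ge f(c)/k^2 .
$$

Now suppose that $e(c)\ge0>e(d)$. If positive integers $k,m$ satisfy $(k/m)^2\ge-e(c)/e(d)$, then $e(c^{(k)})+e(d^{(m)})\le0$. Applying Eq. (9) to these two pieces gives $f(c)+(k/m)^2f(d)\le0$. Letting $(k/m)^2$ decrease to $-e(c)/e(d)$, we obtain

$$
f(c)\le\frac{f(d)}{e(d)}\,e(c)\qquad\text{whenever }e(c)\ge0>e(d). \tag{11}
$$

*Step 3: Summation.* If $L=0$, then $\sum_ne(c_n)\le0$ forces every $e(c_n)$ to vanish, and Eq. (10) gives $\sum_nf(c_n)\le0$.

If $L>0$, segments $d$ with $e(d)<0$ exist. Let $\lambda$ be the infimum of $f(d)/e(d)$ over all of them. By Eq. (10), $0\le\lambda<\infty$. Then

$$
f(c)\le\lambda\,e(c)\qquad\text{for every segment }c. \tag{12}
$$

This holds by the definition of $\lambda$ when $e(c)<0$, and by Eq. (11) when $e(c)\ge0$. Hence $\sum_ne(c_n)\le0$ implies $\sum_nf(c_n)\le\lambda\sum_ne(c_n)\le0$.

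By Eq. (8), $\mathcal A_{(\mathcal L,\psi)}$ is therefore $B$-Lipschitz for every $N$ and every $L$-Lipschitz $\mathcal L$, which proves Eq. (4). Since $\psi(\cdot,0)=0$, Eq. (2) shows that $\mathcal A_{(\mathcal L,\psi)}$ is the restriction of $\mathcal D_{(\mathcal L,\psi)}$ to $\mathbb R_+^N$. The implication (b) ⇒ (a) of Theorem 3 then gives Eq. (5). ∎
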